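\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\calclayout

\title[Recovery under globally correlated noise]{Recovering tensors and Gaussian mixtures under arbitrarily strong, globally correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study tensors whose factors are perturbed by symmetric noise of unknown covariance and arbitrary size. Long-range correlations corrupt every entry of the averaged tensor, so completion methods do not apply. We show that the noise itself makes recovery possible when its covariances have high rank. A generic $n$-dimensional tensor of rank $r\le n/9$ can be recovered efficiently, without orthogonality, under generic noise of bandwidth $n-2r$, and a margin of order $r$ is necessary. For Gaussian mixtures, no locality is needed. For $n\ge35$, the first four moments determine a generic mixture of $r$ Gaussians in $\R^n$ if and only if $r\le n+1$. Under an explicit rank condition, which holds generically for $r\le n/10$, we recover the mixture from these moments in polynomial time and with polynomially many samples. With six moments, no assumption on the means is required.
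\end{abstract}

\maketitle

\section{Introduction}
This article concerns the recovery of a tensor
\begin{equation}\label{eq:T}
T=\sum_{k=1}^r a_k\otimes b_k\otimes c_k\in\R^{n\times n\times n}
\end{equation}
whose factors are seen only after the addition of symmetric noise of unknown covariance. The best known instance is a mixture of $r$ Gaussians in $\R^n$. Its third moment is a tensor \eqref{eq:T} built from the means, plus terms involving the covariances. Once these terms are removed, standard decomposition methods apply \cite{AGHKT,Harshman}.

What is known depends on how far the correlations reach. Spherical and diagonal covariances are treated in \cite{HK,BCMV}. Mickelin and Karaman \cite{MK} allow covariances of bandwidth $b$ and arbitrary size. They discard the corrupted entries and complete a generic tensor with two orthogonal factor matrices, provided $n\ge32b+16$ and $r\ge12b+6$. They ask whether the rank and orthogonality conditions can be weakened.

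For unrestricted Gaussian covariances some assumption is needed, since the worst case requires exponentially many samples \cite{MV}. Ge, Huang and Kakade \cite{GHK} learn $r=O(\sqrt n)$ randomly perturbed components from six moments. For \emph{centered} components, exact moments of high order recover polynomially many \cite{GKS}, and exact sixth moments recover nearly $n$ \cite{BHKX}. The latter method is proved stable for fully random covariances; nonzero means and stability for perturbed instances are left open there (see also \cite[section 8]{BEGSSV}). For fixed $r$, four moments locate the components up to a bounded number of hidden directions \cite{BDJKKV}. As for uniqueness, three moments never suffice \cite{ARS}, nor do the moments of degree exactly four, while those of degrees four and six identify $\Theta(n^4)$ generic components \cite{TB}.

Our aim is to show that locality can be dispensed with, by using the corrupted entries instead of discarding them. Every noise term contains one of the factors of $T$. When the covariances have high rank, this reveals the span of the factors. We thereby recover $T$ in the model of \cite{MK} for bandwidths close to $n$, where no entry is clean. For Gaussian mixtures we remove locality altogether, and recover linearly many components from four moments under a deterministic condition. Four is the least possible order. We also find the exact number of generic components that four moments determine, namely $n+1$.

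Section~\ref{sec:notation} fixes notation and section~\ref{sec:statement} states the results. Section~\ref{sec:alg} gives the algorithms, and section~\ref{sec:limits} the matching obstructions. Two proofs are deferred to the appendices.

\section{Notation}\label{sec:notation}
We write $\llbracket i,j\rrbracket=\{i,\ldots,j\}$. Matrices and tensors are identified with multilinear forms, and symmetric ones also with homogeneous polynomials, so that $K(x)=K(x,\ldots,x)$. The Euclidean norm is $\|\cdot\|$. Restriction to subspaces is written $S|_{W_1\times W_2\times W_3}$, or $S|_W$ if they coincide.

For a matrix $M$, the column space is $\col(M)$, submatrices are $M(I,J)$, and the singular values are $s_1(M)\ge s_2(M)\ge\cdots$. Suppose $M'$ arises from $M$ by adding a matrix of rank at most $j$, or by restricting to two subspaces of total codimension at most $j$. Then
\begin{equation}\label{eq:interlace}
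s_i(M')\ge s_{i+j}(M).
\end{equation}

A property is \emph{generic} if it holds outside a null set of parameters. Running times count real arithmetic operations, Gaussian draws and singular value decompositions.

A number $\Lambda\ge\max(n,2)$ bounds the conditioning of an instance, and $\delta$ bounds the error in the input. The algorithms are given $r$, $\Lambda$ and $\delta$. We write $x\lesssim y$ if $x\le\Lambda^{O(1)}y$, and $X\approx Y$ if $\|X-Y\|\lesssim\delta$. The exponents in a conclusion depend only on those in the hypotheses, and $\delta$ is at most a sufficiently large power of $1/\Lambda$. A family of matrices $M_1,\ldots,M_r$ has \emph{rank above $R$} if
\begin{equation}
s_{R+1}\Big(\sum_k\gamma_kM_k\Big)\gtrsim\|\gamma\|\qquad\text{for all }\gamma\in\R^r.
\end{equation}

We use standard perturbation bounds \cite{SS} in the following form. Let $L$ have rank $p$, with $\|L\|\lesssim1\lesssim s_p(L)$, and let $\widehat L\approx L$. Then the leading $p$ singular vectors of $\widehat L$ approximate orthonormal bases of the row and column spaces of $L$, in the sense of $\approx$. If $L$ is injective, $\|z\|\lesssim1$ and $\widehat y\approx Lz$, then $\widehat L^\dagger\widehat y\approx z$.

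\section{Problem statement}\label{sec:statement}
\subsection{Motivation}
The noise model of \cite{MK} adds random vectors $n_{1,k},n_{2,k},n_{3,k}$ to $a_k,b_k,c_k$. Their joint distribution is symmetric about the origin, with cross-covariances $Q_{ijk}=\mathbb E[n_{i,k}n_{j,k}^T]$. Terms of odd degree in the noise average to zero, so the expected noisy tensor $S$ is
\begin{equation}\label{eq:S}
S(x,y,z)=T(x,y,z)+\sum_{k=1}^r\Big(\langle a_k,x\rangle Q_{23k}(y,z)+\langle b_k,y\rangle Q_{13k}(x,z)+\langle c_k,z\rangle Q_{12k}(x,y)\Big).
\end{equation}
Any matrices $Q_{12k},Q_{13k},Q_{23k}$ can occur, since the variances may be large. The noise has bandwidth $b$ if these matrices vanish at distance more than $b$ from the diagonal. An entry of $S$ is then guaranteed to be clean only if its indices are pairwise more than $b$ apart. No such entry exists once $b\ge n/2$.

Now consider a mixture $\sum_{k=1}^rw_k\mathcal N(\mu_k,Q_k)$, with positive weights and positive definite covariances. Its third moment is \eqref{eq:S} with $a_k=b_k=c_k=w_k^{1/3}\mu_k$ and $Q_{ijk}=w_k^{2/3}Q_k$. It is thus the same problem with unrestricted bandwidth, but with further moments available.

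\subsection{Problem statement}
We first seek $T$ from $S$. Let $A,B,C\in\R^{n\times r}$ have columns $a_k,b_k,c_k$. We ask for high rank of the noise, where \cite{MK} asks for high rank of the signal.

\begin{assumption}\label{ass:rank}
For $ij\in\{12,13,23\}$ and all $\gamma\in\R^r$, we have $s_{8r+1}(\sum_k\gamma_kQ_{ijk})\ge\|\gamma\|/\Lambda$.
\end{assumption}

All that remains of locality is one pair of uncorrelated windows.

\begin{assumption}\label{ass:windows}
There are known sets $I,J\subseteq\llbracket1,n\rrbracket$ such that all blocks $Q_{ijk}(I,J)$ and $Q_{ijk}(J,I)$ vanish. Moreover, $s_r(M(I,:))\ge1/\Lambda$ and $s_r(M(J,:))\ge1/\Lambda$ for $M=A,B,C$.
\end{assumption}

In the theorems, $\alpha$ is an absolute constant.

\begin{theorem}\label{thm:tensor}
Let assumptions~\ref{ass:rank} and~\ref{ass:windows} hold, and let $A,B,C,Q_{ijk}$ have norm at most $\Lambda$. Given $S$ to within $\delta\le\Lambda^{-\alpha}$, a deterministic algorithm computes $T$ to within $\Lambda^\alpha\delta$, in time polynomial in $n$ and $\log(1/\delta)$.

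For generic $A,B,C$ and generic noise of bandwidth $b$, the hypotheses hold for some $\Lambda$ whenever
\begin{equation}\label{eq:band}
n\ge9r\qquad\text{and}\qquad b\le n-2r.
\end{equation}
\end{theorem}

The factors then follow from Jennrich's algorithm \cite{Harshman}. Section~\ref{sec:limits} shows that $T$ is not determined by $S$ when $b>n-1-r/2$. Theorem~\ref{thm:tensor} does not contain the theorem of \cite{MK}, which allows $r=n$ and arbitrary values in a narrow band.

For Gaussian mixtures, the fourth moment takes the place of the windows.

\begin{theorem}\label{thm:ident}
Let $n\ge35$. A generic mixture of $r$ Gaussians in $\R^n$ is determined by its moments of order at most four, among all mixtures of at most $r$ Gaussians, if and only if $r\le n+1$.
\end{theorem}

This agrees with the computations in small dimensions in \cite{ARS}, where the fourth-order moment map first becomes defective at $r=n+3$. Within a constant factor of the threshold, recovery is efficient and stable.

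\begin{theorem}\label{thm:mixture}
Let $r\ge2$, $w_k\ge1/\Lambda$ and $\|\mu_k\|,\|Q_k\|\le\Lambda$. Consider two cases, where the inequalities are required for all $\gamma\in\R^r$ with $\sum_k\gamma_k=0$.
\begin{enumerate}
\item The moments of order at most four are given, and
\[
s_{9r+1}\Big(\sum_k\gamma_kQ_k\Big)\ge\frac{\|\gamma\|}\Lambda,\qquad\Big\|\sum_k\gamma_k\mu_k\Big\|\ge\frac{\|\gamma\|}\Lambda.
\]
\item The moments of order at most six are given, the means are arbitrary, and
\[
s_{15r+1}\Big(\sum_k\gamma_kQ_k\Big)\ge\frac{\|\gamma\|}\Lambda.
\]
\end{enumerate}
In either case, let the moments have error at most $\delta\le\Lambda^{-\alpha}$. A randomized algorithm, running in time polynomial in $n$ and $\log(1/\delta)$, then finds all $w_k,\mu_k,Q_k$ to within $\Lambda^\alpha\delta$, up to permutation, with probability at least $0.9$.
\end{theorem}

By Chebyshev's inequality, $\Lambda^{O(1)}/\varepsilon^2$ samples therefore give accuracy $\varepsilon\le1$. The components may overlap almost completely. The two conditions hold generically for $n\ge10r$ and $n\ge16r$, respectively. For $n\ge50r$, they hold with polynomial $\Lambda$ after a small random perturbation of any bounded instance (appendix~\ref{app:ball}). In that setting, \cite{GHK} requires $n=\Omega(r^2)$ and six moments.

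\section{Algorithm}\label{sec:alg}
\subsection{Overview}
The steps are as follows.
\begin{enumerate}
\item Rescale the three modes, to find large subspaces on which the tensor nearly vanishes.
\item Use these subspaces to isolate one noise term at a time.
\item Cancel the noise using the two windows. This proves theorem~\ref{thm:tensor}.
\item For mixtures, use steps 1--2 to find the span of the covariances on a subspace.
\item Solve linear systems to extend this to all of $\R^n$.
\item Construct and decompose an orthogonal tensor. This proves theorem~\ref{thm:mixture}.
\end{enumerate}
Step 1 is a regularized form of alternating tensor scaling \cite{BGOWW,FORW}. Its analysis rests on the link between scaling and slice rank found in \cite{BCCGNSU,Derksen}, and we prove the error bound that we need. Finding a span before solving linear systems follows \cite{GHK}, and step 6 follows \cite{HK,AGHKT}.

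We first introduce coordinates for a mixture. Let $K_e$ be its cumulant tensor of order $e$, which is a polynomial in the moments. Put
\[
m=r-1,\qquad\nu_k=\mu_k-K_1,\qquad\ell_k(x)=\langle\nu_k,x\rangle,\qquad P_k=Q_k+\nu_k\nu_k^T.
\]
Choose functions $\varphi_0=1,\varphi_1,\ldots,\varphi_m$ on $\llbracket1,r\rrbracket$ that are orthonormal for the weights $w_k$, and expand
\begin{equation}\label{eq:expand}
\nu_k=\sum_{j=1}^m\varphi_j(k)u_j,\qquad P_k=K_2+\sum_{j=1}^m\varphi_j(k)D_j.
\end{equation}
We may apply any orthogonal transformation to $(\varphi_j)_{j\ge1}$, $(u_j)$ and $(D_j)$ simultaneously. The third and fourth moments of component $k$ about $K_1$ are $3\ell_kP_k-2\ell_k^3$ and $3P_k^2-2\ell_k^4$. Averaging over $k$ gives the identities of polynomials
\begin{align}
K_3(x)&=3\sum_{j=1}^m\langle u_j,x\rangle D_j(x)-2\sum_{k=1}^rw_k\ell_k(x)^3,\label{eq:K3}\\
K_4(x)&=3\sum_{j=1}^mD_j(x)^2-2\sum_{k=1}^rw_k\ell_k(x)^4.\label{eq:K4}
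\end{align}
Finally, let $U$ have columns $u_j$, and define $\Theta\in\R^{m\times m\times m}$ by
\begin{equation}\label{eq:Theta}
\Theta(i,j,l)=\sum_kw_k\varphi_i(k)\varphi_j(k)\varphi_l(k).
\end{equation}
Then $\sum_kw_k\ell_k(x)^3=\Theta(U^Tx)$. Since $\sum_{j\ge0}\varphi_j(k)^2=1/w_k$, all these quantities have norm $\lesssim1$ in the setting of theorem~\ref{thm:mixture}.

\subsection{Details of algorithm}
\subsubsection{Step 1: find subspaces on which the tensor is small}
The tensor \eqref{eq:S} vanishes on the product of the orthogonal complements of $\col(A)$, $\col(B)$ and $\col(C)$, however strong the noise is. We compute a substitute for these subspaces.

\begin{lemma}\label{lem:scaling}
Let $\widehat S\in\R^{n\times n\times n}$ and $\eta>0$. Suppose $\|\widehat S|_{Z_1\times Z_2\times Z_3}\|\le\eta$ for some subspaces whose codimensions sum to at most an integer $\rho<n$. In $O(n^3\log(2+\|\widehat S\|/\eta))$ iterations of polynomial cost, one finds subspaces $W_1,W_2,W_3$, each of codimension at most $\rho$, with
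\[
\|\widehat S|_{W_1\times W_2\times W_3}\|\le6n^2\eta.
\]
\end{lemma}

\begin{proof}
Put $t=1/(4\eta^2)$ and $\epsilon=1/(8n)$. For positive definite $X_1,X_2,X_3$, define
\[
S'=\sqrt t\,\big(X_1^{1/2}\otimes X_2^{1/2}\otimes X_3^{1/2}\big)\widehat S,\qquad
F=\|S'\|^2+\sum_{p=1}^3(\tr X_p-\log\det X_p-n)\ge0.
\]
Let $N_p$ be the $n\times n$ Gram matrix of the mode-$p$ flattening of $S'$, so that $\tr N_p=\|S'\|^2$. Write $N_p=X_p^{1/2}Y_pX_p^{1/2}$, where $Y_p\succeq0$ does not depend on $X_p$. The update
\begin{equation}\label{eq:update}
X_p\leftarrow(\mathrm{Id}+Y_p)^{-1}
\end{equation}
decreases $F$ by $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $X_p+N_p$ before the update.

Start from identity matrices and update $X_1$. At this point $F=\log\det(\mathrm{Id}+Y_1)\le n\log(1+t\|\widehat S\|^2)$. As long as some $X_p+N_p$ has an eigenvalue outside $[1-\epsilon,1+\epsilon]$, update that $X_p$. Each such update decreases $F$ by at least $\epsilon^2/4$, which bounds the number of iterations. Throughout, $X_p\preceq\mathrm{Id}$.

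At termination, $N_p\preceq(1+\epsilon)\mathrm{Id}$. Let $\Pi_p$ be the orthogonal projection onto $X_p^{-1/2}Z_p$. The map $X_p^{1/2}$ is a contraction from this space to $Z_p$, so $\|(\Pi_1\otimes\Pi_2\otimes\Pi_3)S'\|^2\le t\eta^2=1/4$. In adapted orthonormal bases, every other entry of $S'$ has an index outside the range of some $\Pi_p$. Hence
\[
\|S'\|^2\le\frac14+\sum_p\tr\big((\mathrm{Id}-\Pi_p)N_p\big)\le\frac14+(1+\epsilon)\rho,
\]
and so $\tr(\mathrm{Id}-X_p)\le\|S'\|^2+n\epsilon\le\rho+1/2$.

Let $W_p$ be spanned by the eigenvectors of $X_p$ with eigenvalue at least $1/(2n)$. If $\rho+1$ eigenvalues were smaller, the last trace would exceed $(\rho+1)(1-\frac1{2n})\ge\rho+\frac12$. Thus $W_p$ has codimension at most $\rho$. Finally,
\[
t(2n)^{-3}\|\widehat S|_{W_1\times W_2\times W_3}\|^2\le\|S'\|^2\le n.\qedhere
\]
\end{proof}

\subsubsection{Step 2: isolate the noise terms}
High rank forces the computed subspaces to be nearly orthogonal to the factors. The factors need not be linearly independent here.

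\begin{lemma}\label{lem:orth}
Let $S$ be given by \eqref{eq:S}, with $T$ replaced by any tensor $(A\otimes B\otimes C)\Gamma$. Suppose that $A,B,C,\Gamma,Q_{ijk}$ have norm $\lesssim1$, and that the three families $(Q_{ijk})_k$ have rank above $8r$. From $\widehat S\approx S$, step 1 finds subspaces $W_p$ of codimension at most $3r$ with
\[
A^T|_{W_1}\approx0,\qquad B^T|_{W_2}\approx0,\qquad C^T|_{W_3}\approx0.
\]
\end{lemma}

\begin{proof}
Apply lemma~\ref{lem:scaling} with $\rho=3r$, a tolerance $\eta=\Lambda^{O(1)}\delta$, and $Z_1,Z_2,Z_3$ the orthogonal complements of $\col(A),\col(B),\col(C)$. Take a unit vector $x\in W_1$. On $(W_2\cap Z_2)\times(W_3\cap Z_3)$, the matrix $S(x,\cdot,\cdot)$ has norm $\lesssim\delta$ and equals $\sum_k\langle a_k,x\rangle Q_{23k}$. The two subspaces have total codimension at most $8r$, so \eqref{eq:interlace} gives $\|A^Tx\|\lesssim\delta$. The other modes are symmetric.
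\end{proof}

For any subspaces with $B^T|_W\approx0$ and $C^T|_{W'}\approx0$, only one noise term survives:
\begin{equation}\label{eq:slice}
\widehat S(x,\cdot,\cdot)|_{W\times W'}\approx\sum_k\langle a_k,x\rangle\,Q_{23k}|_{W\times W'},\qquad\|x\|\le1.
\end{equation}
Suppose that $W,W'$ have codimension at most $3r$ and that $s_r(A)\gtrsim1$. By \eqref{eq:interlace}, the right-hand side is then a linear map of $x$ with rank $r$ and $r$th singular value $\gtrsim1$. A singular value decomposition therefore gives its row space $\col(A)$ and its range $\spn\{Q_{23k}|_{W\times W'}\}$, with error $\lesssim\delta$.

\subsubsection{Step 3: cancel the noise using two windows}
\begin{proof}[Proof of theorem~\ref{thm:tensor}]
Step 2 gives an approximation to an orthonormal basis $V$ of $\col(A)$, and $s_r(V(I,:))\ge\Lambda^{-2}$. Define
\[
\Pi^A_Ix=V\,V(I,:)^\dagger x(I).
\]
This map has norm $\lesssim1$, fixes every $a_k$, and reads only the coordinates in $I$. Define the corresponding maps for $J$ and for $B,C$. Write $S_{IIJ}=(\Pi_I^A\otimes\Pi_I^B\otimes\Pi_J^C)S$, and likewise for other choices of windows. All these tensors are known with error $\lesssim\delta$.

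Let $E_{12},E_{13},E_{23}$ be the three noise terms of $S_{III}$. For example, $E_{12}=\sum_k(\Pi_I^AQ_{12k}(\Pi_I^B)^T)\otimes c_k$. By assumption~\ref{ass:windows}, a noise term vanishes if its two covariance modes use different windows. It does not depend on the window in its remaining mode. Therefore
\begin{gather*}
S_{IIJ}=T+E_{12},\qquad S_{IJI}=T+E_{13},\qquad S_{JII}=T+E_{23},\\
S_{III}=T+E_{12}+E_{13}+E_{23},
\end{gather*}
and the algorithm outputs its approximation to
\begin{equation}
T=\tfrac12\big(S_{IIJ}+S_{IJI}+S_{JII}-S_{III}\big).
\end{equation}

Under \eqref{eq:band}, the sets $I=\llbracket1,r\rrbracket$ and $J=\llbracket n-r+1,n\rrbracket$ are more than $b$ apart, so assumption~\ref{ass:windows} holds generically. Next, consider the condition that every nonzero complex combination of $r$ matrices has rank at least $n-r+1$. It is Zariski open, since the coefficients range over a projective space. It holds for the diagonal matrices $\operatorname{diag}(1^{k-1},\ldots,n^{k-1})$, because a nonzero polynomial of degree less than $r$ has fewer than $r$ roots. It therefore holds generically for every bandwidth. As $n-r+1>8r$, compactness of the unit sphere gives assumption~\ref{ass:rank}.
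\end{proof}

The same diagonal example shows that the rank conditions of theorem~\ref{thm:mixture} are generic for $n\ge10r$ and $n\ge16r$.

\subsubsection{Step 4: recover the span of the $D_j$ on a subspace}
We now assume the hypotheses of theorem~\ref{thm:mixture}. For $\beta\in\R^m$, put $\gamma_k=w_k\sum_j\beta_j\varphi_j(k)$. Then $\sum_k\gamma_k=0$ and $\|\gamma\|^2\ge\|\beta\|^2/\Lambda$, and
\[
U\beta=\sum_k\gamma_k\mu_k,\qquad\sum_j\beta_jD_j=\sum_k\gamma_kQ_k+\sum_k\gamma_k\nu_k\nu_k^T.
\]
The last sum has rank at most $m$. So in case (1), $s_m(U)\gtrsim1$ and $(D_j)$ has rank above $8m$. In case (2), $(D_j)$ has rank above $14m$.

\begin{lemma}\label{lem:span}
With probability at least $0.98$, one can compute a subspace $W$ such that $U^T|_W\approx0$ and $(D_j|_W)$ has rank above $2m$. One also obtains, with error $\lesssim\delta$, an orthonormal basis $G_1,\ldots,G_m$ of $\spn\{D_j|_W\}$.
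\end{lemma}

\begin{proof}
By \eqref{eq:K3}, the tensor $K_3$ satisfies lemma~\ref{lem:orth} with $m$ in place of $r$, factors $u_j$, noise matrices $D_j$ and $\Gamma=-2\Theta$. This gives a subspace $W_0$ of codimension at most $3m$ with $U^T|_{W_0}\approx0$. In case (1), take $W=W'=W_0$ in \eqref{eq:slice}.

In case (2), $U$ may vanish, and we replace it by other factors. The family $(D_j|_{W_0})$ has rank above $8m$. Draw a standard Gaussian vector $v\in W_0$, and let $v_j$ be the projection of $D_jv$ onto $W_0$. By \eqref{eq:K4}, for unit vectors $x,y,z\in W_0$,
\[
K_4(v,x,y,z)\approx\sum_j\Big(\langle v_j,x\rangle D_j(y,z)+\langle v_j,y\rangle D_j(x,z)+\langle v_j,z\rangle D_j(x,y)\Big).
\]
Appendix~\ref{app:ball} shows that $\|v\|\lesssim1$ and $s_m([v_1,\ldots,v_m])\gtrsim1$ with probability at least $0.98$. Apply lemma~\ref{lem:orth} to this tensor on $W_0$. It yields $W\subseteq W_0$, of codimension at most $3m$ in $W_0$ and nearly orthogonal to the $v_j$. Now \eqref{eq:slice} gives the basis. In both cases, the bound on the rank follows from \eqref{eq:interlace}.
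\end{proof}

\subsubsection{Step 5: recover the $u_j$ and $D_j$}
Quadrics of high rank are known to behave like independent variables \cite{AH}. We need a quantitative form of this.

\begin{lemma}\label{lem:inject}
Let $G=(G_1,\ldots,G_m)$ be quadratic forms on $W$ with norm $\lesssim1$ and rank above $2m$.
\begin{enumerate}
\item For linear forms $z_j$, we have $\max_j\|z_j\|\lesssim\|\sum_jz_jG_j\|$.
\item For a form $f$ of degree at most three on $\R^m$, we have $\|f\|\lesssim\|f\circ G\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For forms of bounded degree, the Euclidean norm and the supremum on the unit sphere agree up to a factor $n^{O(1)}$. The Hessian of $\sum_jz_jG_j$ at $x$ is $2\sum_jz_j(x)G_j$ plus a matrix of rank at most $2m$. By \eqref{eq:interlace}, its norm is $\gtrsim\max_j|z_j(x)|$, which proves the first claim.

Similarly, the Hessian of $f\circ G$ at $x$ is $2\sum_j(\partial_jf)(G(x))G_j$ plus a matrix of rank at most $m$. Thus $\|(\partial_jf)\circ G\|\lesssim\|f\circ G\|$ for all $j$. The second claim follows by induction on the degree, starting from constants.
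\end{proof}

As vectors of quadratic forms on $W$, we have $D=L^TG$ for a matrix $L$ with $\|L\|,\|L^{-1}\|\lesssim1$. So $G$ has rank above $2m$. Since $\ell_k|_W\approx0$, equation \eqref{eq:K4} reads
\[
K_4|_W\approx3\,G^THG,\qquad H=LL^T.
\]
By lemma~\ref{lem:inject}, least squares gives $H$ with error $\lesssim\delta$. The eigenvalues of $H$ are $\gtrsim1$, so the same holds for $H^{1/2}$. The matrix $H^{1/2}L^{-T}$ is orthogonal. After applying it to the $\varphi_j$, we may therefore assume that $D|_W=H^{1/2}G$, which is known.

For coordinate vectors $y,z$, equations \eqref{eq:K3}--\eqref{eq:K4} give the following relations between polynomials in $x\in W$:
\begin{align*}
K_3(y,x,x)&\approx\sum_j\langle u_j,y\rangle D_j(x),\\
K_4(y,x,x,x)&\approx3\sum_jD_j(y,x)D_j(x),\\
K_4(y,z,x,x)&\approx\sum_jD_j(y,z)D_j(x)+2\sum_jD_j(y,x)D_j(z,x).
\end{align*}
Solve the first for the numbers $\langle u_j,y\rangle$, the second for the linear forms $D_j(y,\cdot)|_W$, and then the third for the numbers $D_j(y,z)$. Each system is linear, with least singular value $\gtrsim1$ by lemma~\ref{lem:inject}. This gives all $u_j$ and $D_j$ with error $\lesssim\delta$.

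\subsubsection{Step 6: recover the components}
It remains to find $w$ and $\varphi$, and we begin with $\Theta$. In case (1), equation \eqref{eq:K3} gives
\[
\Theta(U^Tx)=\frac32\sum_j\langle u_j,x\rangle D_j(x)-\frac12K_3(x).
\]
The right-hand side is known and $s_m(U)\gtrsim1$, so this determines $\Theta$ with error $\lesssim\delta$.

In case (2), note that a mixture of centered Gaussians has cumulant generating function $\log\sum_kw_ke^{Q_k(x)/2}$. Its sixth cumulant is thus $15\sum_kw_k(Q_k(x)-K_2(x))^3$. Cumulants are polynomials in the parameters, and the projections of the $\nu_k$ onto $W$ are $\approx0$. Hence
\[
K_6|_W\approx15\,\Theta\circ(D|_W),
\]
and lemma~\ref{lem:inject} gives $\Theta$ by least squares.

Extend \eqref{eq:Theta} to indices in $\llbracket0,m\rrbracket$. The new entries are known, since the slice with index $0$ is the identity matrix. The vectors $o_k=\sqrt{w_k}(\varphi_0(k),\ldots,\varphi_m(k))$ form an orthonormal basis of $\R^r$, and the extended tensor is
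\[
\sum_{k=1}^rw_k^{-1/2}\,o_k\otimes o_k\otimes o_k.
\]
Contract one mode with a standard Gaussian vector $g$. The resulting matrix has eigenvectors $o_k$, and its eigenvalues are independent Gaussians of variance at least one. With probability at least $0.98$, they are $1/(100r^2)$ apart and $\|g\|\le10\sqrt r$. We then obtain the $o_k$ with error $\lesssim\delta$, where the signs are fixed by $o_k(0)=\sqrt{w_k}\gtrsim1$. This gives $w_k=o_k(0)^2$ and $\varphi_j(k)=o_k(j)/o_k(0)$. Equation \eqref{eq:expand} now gives $\mu_k=K_1+\nu_k$ and $Q_k=P_k-\nu_k\nu_k^T$, which completes the proof of theorem~\ref{thm:mixture}.\qed

\section{Limits of recovery}\label{sec:limits}
\subsection{Largest possible bandwidth}
Let $A$ and $B$ have rank $r$, and let $2(n-b-1)<r$. The indices in $\llbracket n-b,b+1\rrbracket$ lie within distance $b$ of every index. There are fewer than $r$ other indices, so $\col(A)$ contains a unit vector $u$ supported on this interval. Put $\gamma_k=-2\langle u,a_k\rangle$ and
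\[
a_k'=a_k+\gamma_ku,\qquad Q_{12k}'=Q_{12k}-\gamma_kub_k^T.
\]
The $a_k'$ are another basis of $\col(A)$. So $\sum_ka_k'\otimes Q_{23k}'=\sum_ka_k\otimes Q_{23k}$ for suitable linear combinations $Q'_{23k}$ of the $Q_{23k}$. The new instance has bandwidth $b$ and the same $S$, but a different $T$. Since $A'$ is a reflection of $A$, orthogonality would not help.

A condition such as assumption~\ref{ass:rank} is also necessary when $b\ge n/2$. If $Q_{23k}=0$, any vector supported on the same interval can be added to $a_k$ and absorbed in $Q_{12k}$.

\subsection{Smallest possible order of moments}
The failure of three moments \cite{ARS} can be seen directly. Keep $w$ and $K_1$, and put $\nu_k'=t\nu_k$ and
\[
P_k'=K_2+\frac{P_k-K_2}t+\frac{2(t^3-1)}{3t}\Big(\nu_k\nu_k^T-\sum_lw_l\nu_l\nu_l^T\Big).
\]
By \eqref{eq:K3}, the first three moments do not depend on $t$. For $t$ near $1$, this is a curve of mixtures, and it is not constant unless all means coincide.

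\subsection{Largest possible number of components}
We prove the ``only if'' part of theorem~\ref{thm:ident}. If $r\ge n+2$, then $m>n$, so we can choose $\varphi$ with $u_m=0$. By \eqref{eq:K3}--\eqref{eq:K4}, replacing $D_m$ by $-D_m$ in \eqref{eq:expand} preserves the first four moments. Generically the means are distinct and $D_m\ne0$, so the mixture changes. The new covariances are $Q_k-2\varphi_m(k)D_m$. Adding a common large multiple of the identity to the $Q_k$ leaves $D_m$ unchanged and makes these matrices positive definite. Uniqueness thus fails on a set of positive measure.

If $r\ge n+3$, we can arrange $u_{m-1}=u_m=0$ and rotate $(D_{m-1},D_m)$ by a small angle. Uniqueness then fails for almost every mixture.

\section{Conclusion}
Noise of high rank reveals the span of the factors that it corrupts. This allows recovery from a third moment in which every entry is corrupted, and recovery of linearly many Gaussians with unrestricted correlations from four moments. Two gaps remain. Four moments determine $n+1$ generic components, while our algorithm reaches $n/10$. The largest admissible bandwidth is located only between $n-2r$ and $n-1-r/2$, for $r\le n/9$. We have not optimized the polynomial bounds or tested the algorithms numerically.

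\appendix
\section{A small-ball estimate}\label{app:ball}
The following is a standard net argument.

\begin{lemma}\label{lem:ball}
Let $f$ be a random vector-valued function on a subset of the ball of radius $2$ in $\R^p$, and let $L\ge\sigma>0$. Suppose each $f(z)$ is Gaussian, with at least $2p$ covariance eigenvalues no smaller than $\sigma^2$. The probability that $f$ is $L$-Lipschitz and $\inf\|f\|<\sigma^2/(1800L)$ is at most $0.01$.
\end{lemma}

\begin{proof}
Put $s=\sigma^2/(900L)$. The domain has an $s/(2L)$-net with at most $(9L/s)^p$ points. At each point, $\|f(z)\|\le s$ has probability at most $(s/\sigma)^{2p}$. Except with probability $(9Ls/\sigma^2)^p\le0.01$, we thus have $\|f\|>s$ on the net. If $f$ is $L$-Lipschitz, this gives $\|f\|\ge s/2$ everywhere.
\end{proof}

In lemma~\ref{lem:span}, take $f(\beta)=\sum_j\beta_jv_j$ on the unit sphere of $\R^m$. The rank of $(D_j|_{W_0})$ allows $\sigma\gtrsim1$. With probability at least $0.99$, we have $\|v\|\le10\sqrt n$, and then $L\lesssim1$. This gives the bound used there.

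Next, let $n\ge50r$. Add independent $\mathcal N(0,\tau^2)$ variables to the entries of the $\mu_k$ and to the entries above the diagonal of the $Q_k$. Keep the $Q_k$ symmetric, and adjust their diagonals in any bounded way that keeps them positive definite. Put $I=\llbracket1,15r+1\rrbracket$ and let $J$ be its complement. For unit vectors $\gamma$ and $y$, apply the lemma to
\[
f(\gamma)=\sum_k\gamma_k\mu_k\qquad\text{and}\qquad f(\gamma,y)=\sum_k\gamma_kQ_k(J,I)y.
\]
Both have at least $34r$ independent coordinates of variance $\tau^2$, and $p\le17r$. So, with probability at least $0.9$, both conditions of theorem~\ref{thm:mixture} hold. Here $\Lambda$ is polynomial in $n$, $1/\tau$, $1/\min_kw_k$ and a bound on $\tau$ and the parameters.

\section{Proof of theorem~\ref{thm:ident}}
It remains to prove uniqueness, and it suffices to treat $r=n+1$. Indeed, suppose uniqueness failed on a set of positive measure for a smaller $r$. Adding the same further components to both mixtures would make it fail on a set of positive measure for $n+1$.

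We compare tangent spaces, in the manner of \cite{CO}. Let $\cP_e$ be the space of complex forms of degree $e$ in $n$ variables. For $D\in\cP_2^n$ and $y\in\cP_1^{n+1}$, put
\[
\Psi(D,y)=3\sum_{j=1}^nD_j^2-2\sum_{k=1}^{n+1}y_k^4,\qquad\cT(D,y)=\sum_jD_j\cP_2+\sum_ky_k^3\cP_1.
\]
The space $\cT(D,y)$ is the range of the differential of $\Psi$.

\begin{lemma}\label{lem:generic}
Let $n\ge35$. The following hold on a nonempty Zariski open set of $(D,y)$, with $\cT=\cT(D,y)$.
\begin{enumerate}
\item If $\Psi(D',y')=\Psi(D,y)$, then $\cT(D',y')\subseteq\cT$.
\item If $h\in\cP_3$ and $h\cP_1\subseteq\cT$, then $h\in\sum_jD_j\cP_1+\spn\{y_k^3\}$.
\item If $q\in\cP_2$ and $q\cP_2\subseteq\cT$, then $q\in\spn\{D_j\}$.
\item The forms $D_iD_j$ with $i\le j$, together with the $y_k^4$, are linearly independent. So are the $y_k^3$, and so are any $n$ of the $y_k$.
\item If $z_0,z_1,\ldots,z_n\in\cP_1$ and $\sum_{j\ge1}z_jD_j\in z_0^3+\spn\{y_k^3\}$, then $z_1=\cdots=z_n=0$.
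\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the Zariski closure of the image of $\Psi$. By generic smoothness, $\cT$ is the Zariski tangent space of $\mathcal Y$ at $\Psi(D,y)$ for $(D,y)$ in a nonempty open set. The differential at any other preimage maps into this tangent space, which proves (1).

We verify (2)--(4) at a special point. Choose a prime power $p$ with $5p\le n<p^2$; one of $7,8,11,16,32,64,\ldots$ will do. The graphs of the $p^2$ affine functions on five fixed points of $\mathbb F_p$ lie in a set of size $5p$. They provide blocks $B_1,\ldots,B_{n+1}\subseteq\llbracket1,n\rrbracket$ of size five, any two sharing at most one point. Take
\[
D_j=x_j^2,\qquad y_k=\sum_{i\in B_k}x_i.
\]
Modulo the $D_j$, only squarefree monomials $x_F=\prod_{i\in F}x_i$ remain. For $z=\sum_i\zeta_ix_i$,
\begin{equation}\label{eq:block}
\frac16y_k^3z\equiv\sum_{a\notin B_k}\ \sum_{\substack{F\subseteq B_k\\|F|=3}}\zeta_ax_ax_F+\sum_{\substack{F\subseteq B_k\\|F|=4}}\Big(\sum_{i\in F}\zeta_i\Big)x_F.
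\end{equation}
This vanishes only for $z=0$. Its monomials have at least three indices in $B_k$, so different $k$ involve disjoint sets of monomials. Consequently,
\[
\dim\cT=n\dim\cP_2-\binom n2+n(n+1).
\]
This is the largest possible dimension, because of the relations $D_iD_j=D_jD_i$. The same disjointness gives the statements on quartics and cubics in (4). The last statement of (4) is clearly generic.

For (2), we may assume $h=\sum_Fh_Fx_F$ is squarefree. Suppose a triple $F$ lies in no block. At most three blocks meet $F$ in two points. Choose $a$ outside $F$ and these blocks, which excludes at most twelve indices. Then $x_ax_F$ occurs in no element of $\cT$, and $hx_a\in\cT$ gives $h_F=0$. Next, fix $k$ and $a\notin B_k$. By \eqref{eq:block}, the monomials $x_ax_F$ with $F\subseteq B_k$ have equal coefficients in $hx_a$. So $h_F$ is constant on the triples of each block, which proves (2).

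For (3), let $i\ne j$, and choose a third index $a$ such that $\{i,j,a\}$ lies in no block. Applying (2) to $qx_a$ shows that $x_ix_j$ does not occur in $q$.

On the open set where $\dim\cT$ is maximal, the hypotheses of (2) and (3) define kernels of maps of vector bundles. Their dimensions are therefore upper semicontinuous. These kernels always contain the spaces in the conclusions, whose dimensions are lower semicontinuous. Equality at the special point thus gives equality on a nonempty Zariski open set.

For (5), consider tuples $(z_1,\ldots,z_n)$ that span a space of dimension $s\ge1$. They form a variety of dimension at most $2sn$. The form $z_0$ and the coefficients of the $y_k^3$ add $2n+1$ parameters. With all these and $y$ fixed, the equation is an affine condition on $D$. If it is solvable, its codimension is the dimension of the cubic part of an ideal generated by $s$ independent linear forms. This is at least $sn(n+1)/6$, since a cubic monomial is divisible by at most three variables. For $n\ge35$,
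\[
sn(n+1)/6>2sn+2n+1.
\]
So the pairs $(D,y)$ violating (5) lie in a proper subvariety.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:ident}]
For a mixture with $r=n+1$, put $y_k=w_k^{1/4}\ell_k$. Then $K_4=\Psi(D,y)$ by \eqref{eq:K4}. Choosing $\varphi$ by Gram--Schmidt makes $(D,y)$ a real analytic function on the convex set of mixture parameters. Its image contains an open set of real pairs. Indeed, every $y$ satisfying a relation $\sum_k\beta_ky_k=0$ with all $\beta_k>0$ arises, with $w_k$ proportional to $\beta_k^{4/3}$. Every $D$ then arises by taking $K_2$ large in \eqref{eq:expand}. A nonzero polynomial in $(D,y)$ therefore vanishes only on a null set of mixtures, and lemma~\ref{lem:generic} applies to almost every mixture.

Let a second mixture, marked with primes, have the same moments of order at most four. By splitting components, we may assume it has exactly $n+1$ of them. Statements (1) and (3) give $D_j'\in\spn\{D_i\}$. Statements (1), (2) and (5) give $(y_k')^3\in\spn\{y_l^3\}$. By (4), a combination of the $y_l^3$ with at least two nonzero coefficients has a flattening of rank at least two. Hence each $y_k'$ is a multiple of some $y_l$.

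Now compare coefficients in $\Psi(D',y')=\Psi(D,y)$, using (4). The coefficients of the $D_iD_j$ show that $D'$ is an orthogonal transform of $D$. After rotating $\varphi'$, we may assume $D'=D$. Each $y_l$ must have a nonzero multiple among the $n+1$ forms $y_k'$. After relabeling, we therefore have $\ell_k'=t_k\ell_k$ with $w_k'\,t_k^4=w_k$.

Equation \eqref{eq:K3} now gives
\[
3\sum_j\langle u_j-u_j',x\rangle D_j(x)=2\sum_k(w_k-w_k'\,t_k^3)\ell_k(x)^3.
\]
Statement (5) with $z_0=0$ shows that $u_j'=u_j$, and then (4) gives $w_k'\,t_k^3=w_k$. Thus $t_k=1$ and $w_k'=w_k$, so the weights and means agree. The $\nu_k$ span $\R^n$, so $u_1,\ldots,u_n$ is a basis. The first equation in \eqref{eq:expand} then forces $\varphi'=\varphi$, and the second gives $Q_k'=Q_k$.
\end{proof}

\end{document}
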